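\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title[Quasi-convex optimization over any convex body]{On quasi-convex optimization over an arbitrary convex body by an almost linear number of comparisons}
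\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In many optimization models the objective can be probed only by asking which of two points is better. In the Euclidean norm, smooth quasi-convex problems in $\R^n$ can be solved to accuracy $\eps$ with $\tO(n/\eps^2)$ such comparisons. For a general norm or feasible set the known bounds are quadratic in $n$, even for convex functions, exact values and fixed accuracy. We show that the quadratic cost is unnecessary. On every convex body, a quasi-convex function without plateaus can be minimized to relative accuracy $\eps\geq 1/n$ with $n\eps^{-2}\exp\big(\mathcal{O}(\sqrt{\log n\log(1/\eps)})\big)$ comparisons. No smoothness or continuity is assumed. For fixed $\eps$ this is $n^{1+o(1)}$, while on the cube even exact gradients must be queried $\Omega(n)$ times. For a convex function with values in $[0,1]$, the same method needs $\tO(n/\eps^2)$ function values on every convex body, which is optimal up to logarithmic factors for $\eps\geq n^{-1/2}$. The proofs rest on a Bernstein-type inequality that we establish for log-concave measures.
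\end{abstract}

\maketitle

\section{Introduction}
Simulations, physical experiments and human preferences define objectives that can be evaluated or ranked, but not differentiated. A gradient in $\R^n$ can be rebuilt from about $n$ evaluations, so one expects a derivative-free method to cost $n$ times as much as a first-order one. The basic question of the area is whether this price must be paid.

For convex Lipschitz functions on the Euclidean ball, random finite differences reach accuracy $\eps$ with $\mathcal{O}(n/\eps^2)$ values \cite{Duchi,Shamir}. Kerger \cite{Kerger} and Zhang, Zhang, Qi and Lin \cite{ZZQL} recently showed that here the price is real: even randomized methods need $\Omega(nk/\log k)$ exact values, where $k=\min\{n,\eps^{-2}\}$. The general convex problem of Nemirovski and Yudin \cite{NY} has no preferred norm. It asks to minimize a convex function $f:K\to[0,1]$ on an arbitrary convex body $K$. Its first-order complexity is $\Theta(n\log(1/\eps))$, and the cube is a worst case \cite{NY,BGP}. Protasov \cite{Protasov} solved it with $\mathcal{O}(n^2\log n\log(1/\eps))$ values; see also \cite{LSV}. To our knowledge, no bound $\mathcal{O}(n^{2-c})$ was known for it, even for $\eps=1/10$.

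A \emph{comparison oracle} gives still less information: it only says which of two values is larger. For smooth convex functions, Zhang and Li \cite{ZhangLi} obtained $\tO(n/\eps)$ and $\tO(n^2)$ comparisons, and Richt\'arik and Mahran \cite{RM} obtained $\tO(n/\sqrt{\eps})$. Gasnikov, Alkousa, Lobanov, Dorn, Stonyakin, Kuruzov and Singh \cite{Source} combined the direction estimator of \cite{ZhangLi} with normalized gradient descent \cite{Nesterov}. They obtained $\tO(nD^2/\eps^2)$ comparisons for smooth strictly quasi-convex functions, where $D$ bounds the distance to a solution, and asked about better bounds and about non-smooth objectives. Scheinberg and Xiong \cite{SX} proved a bound of the same order for convex preferences with regular level sets.

Our starting point is that the result of \cite{Source} is written for a general norm, although its proof uses the Euclidean structure. The proof cannot be repaired within the same scheme. In the $\ell_\infty$ norm any method needs $\Omega(n)$ gradients, so estimating each of them in full costs $\Omega(n^2)$ queries. One may still ask whether the \emph{conclusion}, a number of queries linear in $n$, holds in every geometry.

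In this paper we show that it essentially does, for all norms and also for non-symmetric bodies (Theorem~\ref{thm:main}).
\begin{itemize}
\item A quasi-convex function without plateaus on any convex body can be minimized to relative accuracy $\eps\geq1/n$ with
\[
\frac{n}{\eps^2}\,\exp\Big(\mathcal{O}\big(\sqrt{\log n\,\log(1/\eps)}\big)\Big)
\]
comparisons. So at fixed accuracy, in the worst case over bodies, one-bit comparisons are as powerful as full gradients up to a factor $n^{o(1)}$.
\item A convex function $f:K\to[0,1]$ on any convex body can be minimized to accuracy $\eps$ with $\tO(n/\eps^2)$ values. Together with \cite{Protasov,ZZQL}, this shows that the randomized derivative-free complexity of the general convex problem is $n\min\{n,\eps^{-2}\}$, up to logarithmic factors.
\end{itemize}

The method keeps a log-concave density on $K$ and updates it by a nearly unbiased estimate of a cutting direction. This estimate is cheap on average because, in the coordinates where the density is isotropic, the normalized cuts form a set of polylogarithmic Gaussian width. The difficulty is that the estimate is occasionally very long, while the exponential moments of a log-concave measure are in general small only at short vectors. Theorem~\ref{thm:bernstein} removes this obstacle: the moments are sub-Gaussian on a convex set of large Gaussian measure. For product measures this follows from Bernstein's inequality (see also \cite{GK}); we have not seen the general statement before.

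Several ingredients are borrowed. The density update is mirror descent with the entropic barrier \cite{BE}. Finite differences at a random point come from \cite{LSV}, and the removal of bias by a random truncation from \cite{RG}. Our decoder is modelled on the Dantzig selector \cite{CT}. Compressed sensing of sparse gradients by comparisons appears in \cite{Cai}, and for the cube our estimator plays the role of an $\ell_1$ sampler \cite{AKO}. The covering argument of Section~\ref{sect:bernstein} follows the pattern of the dual Sudakov inequality; related questions are studied in \cite{MMP}. We also rely on the results of \cite{EL,BK,Klartag,KL}, stated in Section~\ref{sect:basics}.

Two questions remain open. First, we count queries only and make no claim about running time. Second, the bound for comparisons exceeds the bound for values by a factor that is $n^{o(1)}$ when $\eps=n^{-o(1)}$, but is a power of $n$ when $\eps$ is polynomially small. We do not know whether this factor is necessary.

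The paper has four further sections. Section~\ref{sect:basics} states the problems and the known facts that we use. Section~\ref{sect:bernstein} proves the inequality for log-concave measures. Section~\ref{sect:estimation} estimates a cutting direction from few queries. Section~\ref{sect:main} gives the algorithm and its analysis.

\section{Fundamentals and basic definitions}\label{sect:basics}

Throughout, $n\geq2$ and $0<\eps\leq1/2$. We write $|\cdot|$ for the Euclidean norm, $\B$ for its unit ball, and $G$ for a standard Gaussian vector in $\R^n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tO$ hides a fixed power of $\log(n/\eps)$. For a bounded convex set $S$ with $0$ in its interior, put
\[
\|y\|_S=\inf\{t>0:\ y\in tS\},\qquad h_S(g)=\sup_{y\in S}\ip{g}{y},
\]
so that $\ip{g}{y}\leq h_S(g)\|y\|_S$. We minimize a measurable function $f:K\to\R$ over a known convex body $K\subset\R^n$.

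\begin{definition}[Quasi-convexity]
The function $f$ is \emph{quasi-convex} if all the sets $\{y\in K: f(y)\leq t\}$ are convex. It has \emph{no plateaus} if, for every $t>\inf_K f$, we have $f<t$ in the interior of this set.
\end{definition}

Convex functions have no plateaus. Neither do the strictly quasi-convex functions of \cite{Source}, whose gradient vanishes only at global minima, because an interior point with $f=t$ would be a local maximum. Some condition of this kind is needed: a function that is constant outside a small convex set requires exponentially many queries.

\begin{definition}[Comparison oracle \cite{ZhangLi}]
A \emph{comparison oracle} is a measurable map $O_f:K\times K\to\{-1,1\}$ that equals $1$ if $f(x)>f(y)$ and $-1$ if $f(x)<f(y)$. Its values at ties are arbitrary.
\end{definition}

Fix a point $x_*\in K$ that is unknown to the algorithm, for instance a minimizer, and put $K_\eps=(1-\eps)x_*+\eps K$.

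\begin{problem}[comparisons]\label{prob:C}
Given a comparison oracle for a quasi-convex $f$ without plateaus, find $\widehat x\in K$ with $f(\widehat x)\leq\sup_{K_\eps}f$.
\end{problem}

\begin{problem}[values]\label{prob:V}
Given the exact values of a convex $f:K\to[0,1]$, find $\widehat x\in K$ with $f(\widehat x)\leq f(x_*)+\eps$.
\end{problem}

In either problem we call such a point a \emph{solution}. If $f$ is convex, a solution of Problem~\ref{prob:C} satisfies $f(\widehat x)-f(x_*)\leq\eps(\sup_K f-f(x_*))$, which is the usual relative accuracy.

A random vector is \emph{isotropic} if it has mean zero and identity covariance. Log-concavity is preserved by projections and by sums of independent vectors. We need two deep results. In the first, the upper inequality is due to Eldan and Lehec \cite{EL} and the lower one to Bizeul and Klartag \cite{BK}; the value of $\lambda$ uses Klartag's isoperimetric bound \cite{Klartag}.

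\begin{theorem}[\cite{EL,BK,Klartag}]\label{thm:compare}
There is $\lambda=C\log n\geq1$ with the following property. Let $X$ be a centered log-concave vector in $\R^n$ with covariance $\Sigma$. Then
\[
\E\,\phi(\Sigma^{1/2}G)\leq\lambda\,\E\,\phi(X)
\]
for every convex positively homogeneous $\phi:\R^n\to[0,\infty)$. If $\phi$ is a seminorm, then also $\E\,\phi(X)\leq\lambda\,\E\,\phi(\Sigma^{1/2}G)$.
\end{theorem}

\begin{theorem}[Slicing theorem \cite{KL}]\label{thm:slicing}
A log-concave density $q$ on $\R^j$ with covariance $\Sigma$ has entropy $\Ent(q)=-\int q\log q\geq\frac12\log\det\Sigma-Cj$.
\end{theorem}

We also use standard facts about relative entropy: additivity, the data processing inequality, and $\E_q\varphi\leq\KL(q\|p)+\log\E_p e^{\varphi}$. Finally, $\E\max_{i\leq m}|\ip{u_i}{G}|\leq\sqrt{2\log(2m)}\max_i|u_i|$.

\section{A Bernstein inequality for log-concave measures}\label{sect:bernstein}

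In the next two lemmas, $Z$ is a bounded, symmetric, isotropic log-concave vector with density $p$. Put
\[
\Lambda(\xi)=\log\E e^{\ip{\xi}{Z}},\qquad
\Lambda^*(v)=\sup_\xi\big(\ip{\xi}{v}-\Lambda(\xi)\big),\qquad
V_t=\{v:\Lambda^*(v)\leq t\}.
\]
The sets $V_t$ are compact, convex and symmetric. By Borell's lemma, $\Lambda(\xi)\leq C|\xi|^2$ for $|\xi|\leq c$. This and the convexity of $\Lambda^*$ give
\begin{equation}\label{eq:V}
V_t\subset C\max\{t,\sqrt t\}\,\B,\qquad (s/t)V_t\subset V_s\quad(0<s\leq t).
\end{equation}
Every $v\in V_t$ is interior to the support of $p$. It is therefore the mean of a log-concave density $q_v(y)\propto e^{\ip{\xi}{y}}p(y)$ for some $\xi$, and $\KL(q_v\|p)=\Lambda^*(v)\leq t$.

\begin{lemma}\label{lem:few}
There is an absolute constant $C_0$ such that, for $v\in V_k$, the covariance of $q_v$ has at most $k$ eigenvalues larger than $C_0^2$.
\end{lemma}
\begin{proof}
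Let $E$ be the span of the corresponding eigenvectors and $j=\dim E\geq1$. Let $e^{-\psi}$ and $q$ be the marginals of $p$ and $q_v$ on $E$. Since $\psi(y/2)\leq(\psi(y)+\psi(0))/2$, we have $\int e^{-\psi/2}\leq2^je^{\psi(0)/2}$. Hence
\[
\Ent(q)\leq\tfrac12\E_q\psi+\log\int e^{-\psi/2}\leq\tfrac12\E_q\psi+\tfrac12\psi(0)+j\log2 .
\]
By Jensen's inequality and isotropy, $\psi(0)\leq\Ent(e^{-\psi})\leq\frac j2\log(2\pi e)$. Using Theorem~\ref{thm:slicing}, we get
\[
k\geq\KL(q\|e^{-\psi})=\E_q\psi-\Ent(q)\geq\Ent(q)-\psi(0)-2j\log2\geq j(\log C_0-C).
\]
The right-hand side is at least $j$ when $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:cover}
For $1\leq k\leq2n$, the set $V_k$ can be covered by $\exp(Ck\log^5n)$ Euclidean balls of radius $C\sqrt k\log n$.
\end{lemma}
\begin{proof}
Put $M=\lceil(176\lambda^2)^2\rceil$, $\alpha=32C_0\lambda$ and $U=\frac12V_k+\alpha\sqrt k\,\B$. We claim that there are no points $v_1,\dots,v_m\in V_k$ with $m=\lceil e^{5Mk}\rceil$ and $v_i-v_j\notin U$ for all $i\neq j$. The reason is that $M$ samples from $q_{v_i}$ would identify $i$, although they carry too little information.

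Suppose that such points exist. By separation there are vectors $u_{ij}=-u_{ji}$ with $h_U(u_{ij})\leq1<\ip{u_{ij}}{v_j-v_i}$. In particular,
\begin{equation}\label{eq:u}
h_{V_k}(u_{ij})\leq2,\qquad |u_{ij}|\leq1/(\alpha\sqrt k).
\end{equation}
Let $\phi_i(y)=\max_{j\neq i}|\ip{u_{ij}}{y}|$. The sets $\Omega_i=\{y:\phi_i(y-v_i)\leq1/2\}$ are pairwise disjoint.

Fix $i$ and write $\phi=\phi_i$. Let $Y$ have density $q_{v_i}$ and covariance $\Sigma$. Let $P$ be the orthogonal projection onto the span $E$ of the eigenvectors of $\Sigma$ with eigenvalues above $C_0^2$. By \eqref{eq:u},
\begin{equation}\label{eq:small}
\E\,\phi\big(\Sigma^{1/2}(G-PG)\big)\leq\frac{C_0\sqrt{2\log(2m)}}{\alpha\sqrt k}\leq\frac{4C_0\sqrt M}{\alpha}.
\end{equation}

By Lemma~\ref{lem:few}, $\dim E\leq k$. Among the vectors $Pu_{ij}$ take a maximal $\frac12$-separated subset, in the norm whose unit ball is their symmetric convex hull. It has at most $5^k$ elements. Let $\phi'(y)$ be the maximum of $|\ip{u_{ij}}{y}|$ over the chosen indices $j$. On $E$ we have $\phi\leq\phi'+\phi/2$, that is, $\phi\leq2\phi'$.

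By \eqref{eq:V} and \eqref{eq:u}, $\frac k2|\ip{u_{ij}}{v}|\leq\max\{k,\Lambda^*(v)\}$ for all $v$. Therefore $\Lambda(\pm\frac k2u_{ij})\leq k$, and
\[
\tfrac k2\,\E\,\phi'(Y)\leq k+\log\E e^{k\phi'(Z)/2}\leq k+\log(2\cdot5^ke^k).
\]
Thus $\E\phi'(Y)\leq9$. Since $\phi'(v_i)\leq2$, we get $\E\phi'(Y-v_i)\leq11$. Jensen's inequality and Theorem~\ref{thm:compare} now give
\begin{equation}\label{eq:large}
\E\,\phi(\Sigma^{1/2}PG)\leq2\,\E\,\phi'(\Sigma^{1/2}PG)\leq2\,\E\,\phi'(\Sigma^{1/2}G)\leq22\lambda .
\end{equation}

Let $\overline Y$ and $\overline Z$ be averages of $M$ independent copies of $Y$ and of $Z$. The vector $\overline Y-v_i$ is centered and log-concave, with covariance $\Sigma/M$. By Theorem~\ref{thm:compare}, \eqref{eq:small} and \eqref{eq:large},
\[
\E\,\phi(\overline Y-v_i)\leq\frac{\lambda}{\sqrt M}\Big(22\lambda+\frac{4C_0\sqrt M}{\alpha}\Big)\leq\frac14 .
\]
Hence $\Prob(\overline Y\in\Omega_i)\geq1/2$. By data processing, $Mk\geq\frac12\log\big(1/\Prob(\overline Z\in\Omega_i)\big)-\log2$, so $\Prob(\overline Z\in\Omega_i)\geq\frac14e^{-2Mk}$. The sets $\Omega_i$ are disjoint, and so $m\leq4e^{2Mk}$. This contradiction proves the claim.

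A maximal separated set $\mathcal S$ therefore has at most $e^{5Mk}$ points, and $V_k\subset\mathcal S+\frac12V_k+\alpha\sqrt k\,\B$. Applying this inclusion $r$ times, we obtain
\[
V_k\subset\sum_{i=0}^{r-1}2^{-i}\mathcal S+2^{-r}V_k+2\alpha\sqrt k\,\B .
\]
By \eqref{eq:V}, $2^{-r}V_k\subset\B$ for some $r\leq C\log n$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:bernstein}
There is $W=C\log^{10}n\geq1$ with the following property. For every bounded isotropic log-concave vector $Z$ in $\R^n$ there is a norm $\nu$ such that $\E\,\nu(G)\leq W$ and
\[
\log\E e^{\ip{\xi}{Z}}\leq W|\xi|^2\qquad\text{whenever }\nu(\xi)\leq1 .
\]
\end{theorem}
\begin{proof}
If $Z'$ is an independent copy of $Z$, then $\E e^{\ip{\xi}{Z}}\leq\E e^{\ip{\xi}{Z-Z'}}$. Passing to $(Z-Z')/\sqrt2$, we may assume that $Z$ is symmetric.

Let $s_0=\lceil\log_2n\rceil$ and $Q=C\log^5n$. By Lemma~\ref{lem:cover}, for $1\leq i\leq s_0$ there is a set $\mathcal N_i$ of at most $\exp(Q2^i)$ points with
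\[
2^{-i}V_{2^i}\subset\mathcal N_i+Q2^{-i/2}\,\B .
\]
By \eqref{eq:V} this also holds for $i=0$ with $\mathcal N_0=\{0\}$. Define
\[
\mathcal M_i=(\mathcal N_i-\mathcal N_{i-1})\cap3Q2^{-i/2}\B,\qquad
\nu_0(\xi)=\sum_{i=1}^{s_0}\max_{u\in\mathcal M_i}|\ip{\xi}{u}|,
\]
and $\nu(\xi)=4\nu_0(\xi)+2Q|\xi|/\sqrt n$. Since $\log|\mathcal M_i|\leq2Q2^i$, we have $\E\nu(G)\leq Cs_0Q^{3/2}$.

Let $k=2^s$ with $0\leq s\leq s_0$, and let $v\in V_k$. By \eqref{eq:V}, $v/k\in2^{-i}V_{2^i}$ for all $i\leq s$. Choose $w_i\in\mathcal N_i$ with $|v/k-w_i|\leq Q2^{-i/2}$. Then $w_0=0$ and $w_i-w_{i-1}\in\mathcal M_i$, so
\begin{equation}\label{eq:chain}
\ip{\xi}{v}\leq Q\sqrt k\,|\xi|+k\,\nu_0(\xi).
\end{equation}

Now let $\nu(\xi)\leq1$ and $t=\Lambda^*(v)<\infty$. We claim that $\ip{\xi}{v}\leq2Q\sqrt t\,|\xi|+t/2$. For $t\leq1$ this follows from \eqref{eq:V}. For $1<t\leq2^{s_0}$, use \eqref{eq:chain} with $t\leq k<2t$. For $t>2^{s_0}$, apply \eqref{eq:chain} to $2^{s_0}v/t$, which gives $\ip{\xi}{v}\leq t(Q|\xi|/\sqrt n+\nu_0(\xi))\leq t/2$. Consequently,
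\[
\Lambda(\xi)=\sup_v\big(\ip{\xi}{v}-\Lambda^*(v)\big)\leq\sup_{t\geq0}\big(2Q\sqrt t\,|\xi|-t/2\big)=2Q^2|\xi|^2. \qedhere
\]
\end{proof}

\section{Estimation of a cutting direction by comparisons}\label{sect:estimation}

Let $p$ be a log-concave density with support $K$. In this section we use affine coordinates in which $Z\sim p$ is isotropic. We write $\Lambda(\xi)=\log\E e^{\ip{\xi}{Z}}$ and $h=h_K$. With $\nu$ from Theorem~\ref{thm:bernstein}, define the norm
\begin{equation}\label{eq:Ndef}
N(\xi)=\nu(\xi)+\|\xi\|_K+\|-\xi\|_K .
\end{equation}
Since $\|Z\|_K\leq1$, Theorem~\ref{thm:compare} gives $\E\|G\|_K\leq\lambda$. After enlarging the constant in $W$, we have
\begin{equation}\label{eq:N}
\E N(G)\leq W,\qquad N(\xi)\leq2W|\xi|,\qquad \Lambda(\xi)\leq W|\xi|^2\ \text{ if }N(\xi)\leq1 .
\end{equation}
The second inequality follows from the first by Jensen's inequality, and it implies $\B/(2W)\subset K$. Moreover, writing $|g-g'|^2=\ip{g}{g-g'}+\ip{g'}{g'-g}$, we see that
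\begin{equation}\label{eq:interp}
h(g)\leq\rho,\quad h(g')\leq\rho\qquad\Longrightarrow\qquad|g-g'|^2\leq\rho\,N(g-g').
\end{equation}

Let $z$ be the centroid of $K_{\eps/2}$. It is a fixed point, unknown to the algorithm. Let $R\geq C\max\{n,W,1/\eps\}$ be a precision parameter, with $C$ large. We first turn queries into linear measurements of a vector $g$ that separates the mean of $p$ from $z$.

\begin{lemma}\label{lem:probe}
In each of Problems~\ref{prob:C} and~\ref{prob:V} there is a randomized procedure, Probe, that uses $\mathcal O(\log R)$ queries and returns a point $b\in K$ and a subroutine $u\mapsto\ell(u)\in\R$. Each call of $\ell$ uses $\mathcal O(\log R)$ queries. The run of Probe determines a vector $g$ and a number $\rho$ with the following property.

Draw at most $R^3$ independent standard Gaussian vectors $u$. With probability at least $1-2/R$, either $b$ is a solution, or
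\begin{equation}\label{eq:cut}
\rho\geq1,\qquad h(g)\leq\rho,\qquad\ip{g}{z}\leq-\eps\rho/8,
\end{equation}
and all the drawn vectors satisfy $|u|\leq R$ and $|\ell(u)-\ip{g}{u}|\leq R^{-3}$. In Problem~\ref{prob:V}, $\rho=2$.
\end{lemma}
\begin{proof}
Outside an event of probability $R^{-2}$, all standard Gaussian vectors drawn below have length at most $R$, and we assume this. (In the exceptional cases, a point that falls outside $K$ is replaced by $0$.) In each problem we construct a convex $2R^5$-Lipschitz function $F$ on $\R^n$ and a point $y_0$. We then put $y=y_0+R^{-7}G$ and $g=\nabla F(y)$, which exists almost surely.

\emph{Values.} Since $\B/(2W)\subset K$, the function $f$ is $4W$-Lipschitz on $\B/(4W)$. Let $F$ be a convex $4W$-Lipschitz extension from this ball. Take $y_0=0$ and $b=y$, so that $|\ip{g}{y}|\leq\eps/4$. By convexity, $\ip{g}{x}\leq f(x)-f(b)+\eps/4$ for all $x\in K$, and hence $h(g)\leq2$. Also $f(z)\leq f(x_*)+\eps/2$. If $b$ is not a solution, it follows that $\ip{g}{z}\leq-\eps/4$.

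\emph{Comparisons.} Draw $\lceil4\log R\rceil$ independent copies of $R^{-5}G$. Use the oracle to find one with the largest value of $f$, and call it $b$. Put $S=\{x\in K:f(x)\leq f(b)\}$. The measure of $S$ under the law of $R^{-5}G$ is at least $3/4$, except with probability $(3/4)^{4\log R}\leq1/R$. In that case $S\supset\frac12R^{-5}\B$, since otherwise $S$ would lie in a half-space of measure less than $0.7$. Thus $F=\|\cdot\|_S$ is $2R^5$-Lipschitz. Take $y_0=b$ and $\rho=h(g)$.

Suppose that $b$ is not a solution. Then $K_\eps\subset S$ and $f(b)>\inf_Kf$. As $f$ has no plateaus, $f(x)<f(b)$ if $F(x)<1$, and $f(x)>f(b)$ if $F(x)>1$. In particular $F(b)=1$, and $F\in[1/2,2]$ within distance $2R^{-6}$ of $b$. At such points $F$ can be computed to accuracy $R^{-25}$ by bisection along a ray from the origin, using $\mathcal O(\log R)$ comparisons with $b$.

We have $\ip{g}{x}\leq F(x)$ for all $x$, with equality at $y$. Since $\|y\|_K\leq4WR^{-4}$,
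\[
\rho\geq F(y)/\|y\|_K\geq R^4/(8W)\geq4/\eps .
\]
The inclusion $K_\eps\subset S$ gives $(1-\eps)\ip{g}{x_*}+\eps\rho\leq1$, so $\ip{g}{x_*}<0$. Therefore
\[
\ip{g}{z}\leq(1-\eps/2)\ip{g}{x_*}+\eps\rho/2\leq1-\eps\rho/2\leq-\eps\rho/4 .
\]

\emph{Measurements.} In both cases let $\ell(u)$ be the computed value of $(F(y+tu)-F(y))/t$, where $t=R^{-21}$. The error of this computation is at most $2R^{-4}$. By convexity,
\[
0\leq\frac{F(y+tu)-F(y)}{t}-\ip{g}{u}\leq\ip{\nabla F(y+tu)-\nabla F(y)}{u}.
\]
Given $F$, $y_0$ and $u$, the laws of $y$ and $y+tu$ are within $R^7t|u|/2$ in total variation. The expectation of the right-hand side is therefore at most $2R^{12}t\,\E|u|^2\leq2R^{-8}$. By Markov's inequality, all of these at most $R^3$ errors are below $R^{-3}/2$, except with probability $4R^{-2}$.
\end{proof}

Put $\tau_i=4W^22^{-i}$ and $m_i=\lceil C_1\log R\rceil2^i$, where $C_1$ is a large absolute constant. Algorithm~\ref{alg:CDE} produces a sequence of estimates of $g$, doubling the number of measurements each time. It does not need to know $\rho$.

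\begin{algorithm}[htp]
\caption{Cutting Direction Estimation (CDE$(\ell,I)$).}\label{alg:CDE}
\begin{algorithmic}[1]
\REQUIRE The subroutine $\ell$ of Lemma~\ref{lem:probe}, a number of levels $I$.
\STATE $g_0=0$.
\FOR{$i=1,\dots,I$}
\STATE Draw independent standard Gaussian vectors $u_1,\dots,u_{m_i}$.
\STATE $\widetilde g_i=g_{i-1}+\frac1{m_i}\sum_{l=1}^{m_i}\big(\ell(u_l)-\ip{g_{i-1}}{u_l}\big)u_l$.
\STATE Let $g_i$ minimize $w\mapsto\max\{h(w),\ 2N(w-\widetilde g_i)/\tau_i\}$ over $\R^n$.
\ENDFOR
\STATE \textbf{Output:} $g_0,\dots,g_I$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:CDE}
Let $2^I\leq R$, and run Probe followed by Algorithm~\ref{alg:CDE}. With probability at least $1-3/R$, either $b$ is a solution, or \eqref{eq:cut} holds and, for $0\leq i\leq I$,
\begin{equation}\label{eq:inv}
h(g_i)\leq\rho,\qquad N(g_i-g)\leq\tau_i\rho,\qquad|g_i-g|^2\leq\tau_i\rho^2 .
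\end{equation}
\end{lemma}
\begin{proof}
At most $R^3$ Gaussian vectors are used, so Lemma~\ref{lem:probe} applies. By \eqref{eq:interp}, the third inequality in \eqref{eq:inv} follows from the first two. For $i=0$ we have $|g|^2\leq\rho N(g)\leq2W\rho|g|$, and so $N(g)\leq4W^2\rho$.

Let $i\geq1$ and $m=m_i$. Condition on everything drawn before level $i$, and write $g-g_{i-1}=|g-g_{i-1}|\,e$ with $|e|=1$. The vector $\zeta=\frac1m\sum_l\ip{e}{u_l}u_l-e$ is distributed as
\[
(\chi^2/m-1)\,e+(\chi/m)\,G',
\]
where $\chi^2$ is chi-square with $m$ degrees of freedom and $G'$ is standard Gaussian in $e^\perp$. We have $\E N(G')\leq W$, and $N$ is $2W$-Lipschitz. By Gaussian and chi-square concentration, $N(\zeta)\leq CW\sqrt{(\log R)/m}$, except with probability $R^{-2}$.

Suppose that this bound and the second alternative of Lemma~\ref{lem:probe} hold, and that \eqref{eq:inv} holds for $i-1$. Then
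\[
N(\widetilde g_i-g)\leq CW\sqrt{\frac{\log R}{m_i}}\,\sqrt{2\tau_i}\,\rho+2WR^{-2}\leq\frac{\tau_i\rho}{2},
\]
provided that $C_1$ is large enough. So the function minimized in line~5 is at most $\rho$ at $w=g$, and hence also at $w=g_i$. This gives $h(g_i)\leq\rho$ and $N(g_i-g)\leq\tau_i\rho$. A union bound over the $I\leq R$ levels completes the proof.
\end{proof}

\section{Quasi-convex optimization over a convex body}\label{sect:main}

We group the levels of Algorithm~\ref{alg:CDE} into $J$ blocks of length $a$. The deep blocks are run rarely, and their contribution is weighted up accordingly. Put
\[
\Phi_0=n\log(2/\eps),\qquad H=2^{19}W^3\Phi_0/\eps^2,\qquad\beta=64/\eps .
\]
In Problem~\ref{prob:C}, let $J\geq1$ be any integer, $a=\lceil(\log_2H)/J\rceil$ and $\overline\mu=\beta^{J-1}$. In Problem~\ref{prob:V}, let $J=\lceil\log_2H\rceil$, $a=1$ and $\overline\mu=1$. In both cases put
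\[
A=2^a,\quad I=aJ,\quad\eta=\frac{\eps}{512J^2W^3\overline\mu},\quad T=\Big\lceil\frac{6400\,\Phi_0}{\eta\eps}\Big\rceil,\quad R=C\max\{T,2^I\},
\]
where $C\geq300$ is large enough for Section~\ref{sect:estimation}.

Given the estimates $g_i$, let $d_j=g_{aj}-g_{a(j-1)}$. We define scales $r_j$ and weights $c_j$. In Problem~\ref{prob:V} we know that $\rho=2$, and we set $r_j=2$ and $c_j=1/2$. Comparisons do not reveal $\rho$. In Problem~\ref{prob:C} we therefore use the scale observed so far:
\begin{equation}\label{eq:weights}
r_j=\max_{1\leq i\leq j}\max\Big\{1,\ h(g_{ai}),\ \frac{A^{i-1}N(d_i)}{8W^2}\Big\},\qquad
c_j=\min_{1\leq i\leq j}\frac{\beta^{i-1}}{r_i}.
\end{equation}
Both numbers depend only on the first $j$ blocks. The factor $\beta^{i-1}$ allows a block that discovers a much larger scale to outweigh the errors of all earlier blocks.

\begin{algorithm}[htp]
\caption{Comparison-based Exponential Weights (Comparison-EW).}\label{alg:main}
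\begin{algorithmic}[1]
\REQUIRE The body $K$, the accuracy $\eps$, the parameters above.
\STATE Let $p_0$ be the uniform density on $K$.
\FOR{$t=0,\dots,T-1$}
\STATE Pass to coordinates in which $p_t$ is isotropic, and form the norm \eqref{eq:Ndef}.
\STATE $(b_t,\ell)\longleftarrow$ Probe.
\STATE Independently draw $L\in\{1,\dots,J\}$ with $\Prob(L\geq j)=A^{1-j}$.
\STATE $(g_0,\dots,g_{aL})\longleftarrow$ CDE$(\ell,aL)$.
\STATE $\xi=\eta\sum_{j=1}^{L}A^{j-1}c_jd_j$, and $p_{t+1}(y)\propto p_t(y)e^{-\ip{\xi}{y}}$.
\ENDFOR
\STATE \textbf{Output:} a point with the smallest value of $f$ among $b_0,\dots,b_{T-1}$.
\end{algorithmic}
\end{algorithm}

For a density $p$ on $K$ whose logarithm is affine, define
\[
\Phi(p)=\Phi_0-\log\big(\vol(K)\,p(z)\big).
\]
This number does not depend on the affine coordinates, and $\Phi(p_0)=\Phi_0$. Since $p$ is convex on $K$, we have $1\geq\int_{K_{\eps/2}}p\geq(\eps/2)^n\vol(K)\,p(z)$. Hence $\Phi(p)\geq0$. If $p$ is isotropic and $p'(y)\propto p(y)e^{-\ip{\xi}{y}}$, then
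\begin{equation}\label{eq:potential}
0\leq\Phi(p')=\Phi(p)+\Lambda(-\xi)+\ip{\xi}{z}.
\end{equation}

For the analysis, imagine that in each iteration all $I$ levels of Algorithm~\ref{alg:CDE} are run before $L$ is drawn. This does not change the law of the densities $p_t$ or of the points $b_t$. Call iteration $t$ \emph{regular} if $b_t$ is not a solution, \eqref{eq:cut} and \eqref{eq:inv} hold, and $\Phi(p_t)\leq100\Phi_0$. Whether it is regular is decided before $L$ is drawn.

\begin{lemma}\label{lem:drift}
In a regular iteration, $\E_L\,\Phi(p_{t+1})\leq\Phi(p_t)-\eta\eps/64$, where $\E_L$ is the expectation over $L$.
\end{lemma}
\begin{proof}
\emph{Step 1: the last estimate is still a cut.} Put $\sigma=\eps/(32W\tau_I)$ and $\xi'=\sigma(g-g_I)/\rho$. By \eqref{eq:inv}, $N(\xi')\leq1$ and $|\xi'|^2\leq\sigma^2\tau_I$. Applying \eqref{eq:potential} and \eqref{eq:N} to $\xi'$, we get
\[
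\frac{\ip{g_I-g}{z}}{\rho}\leq\frac{100\Phi_0}{\sigma}+W\sigma\tau_I\leq\frac{\eps}{16},
\]
where the last inequality uses $2^I\geq H$. With \eqref{eq:cut}, this gives
\begin{equation}\label{eq:lastcut}
\ip{g_I}{z}\leq-\eps\rho/16 .
\end{equation}

\emph{Step 2: the scales.} By \eqref{eq:inv}, $N(d_j)\leq2\tau_{a(j-1)}\rho=8W^2A^{1-j}\rho$. Thus, in both problems, $r_j\leq\rho$ and $h(g_{ai})\leq r_j$ for $i\leq j$. From the definition of $r_j$ and \eqref{eq:interp},
\begin{equation}\label{eq:d}
N(d_j)\leq8W^2A^{1-j}r_j,\qquad|d_j|^2\leq8W^2A^{1-j}r_j^2 .
\end{equation}
Put $\mu=c_Jr_J$. Choose $s\leq J$ with $c_J=\beta^{s-1}/r_s$; in Problem~\ref{prob:V} take $s=1$. The sequence $r_j$ is nondecreasing, so $1\leq\beta^{s-1}\leq\mu\leq\overline\mu$. Moreover,
\begin{equation}\label{eq:c}
c_j=c_J\ \text{ for }j\geq s,\qquad c_jr_j\leq\beta^{j-1}\leq\mu\beta^{j-s}\ \text{ for }j<s .
\end{equation}
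In particular, $c_jr_j\leq\mu$ for every $j$.

\emph{Step 3: the mean of the update.} Summation by parts gives
\[
\frac1\eta\,\E_L\,\xi=\sum_{j=1}^Jc_jd_j=c_Jg_I+\sum_{j<s}(c_j-c_{j+1})\,g_{aj}.
\]
Here $0\leq c_j-c_{j+1}\leq c_j$, and $\ip{g_{aj}}{z}\leq h(g_{aj})\leq r_j$ because $z\in K$. By \eqref{eq:lastcut}, \eqref{eq:c} and $\rho\geq r_J$,
\[
\frac1\eta\,\E_L\ip{\xi}{z}\leq-\frac{\eps\mu}{16}+\frac{2\mu}{\beta}=-\frac{\eps\mu}{32}.
\]

\emph{Step 4: the exponential moment.} By \eqref{eq:d}, $N(\xi)\leq8\eta JW^2\mu\leq1$ for every value of $L$. So \eqref{eq:N} applies, even when $|\xi|$ is large. By the Cauchy--Schwarz inequality and \eqref{eq:d},
\[
\E_L\,\Lambda(-\xi)\leq W\eta^2J\sum_{j=1}^JA^{j-1}c_j^2|d_j|^2\leq8\eta^2J^2W^3\mu^2\leq\frac{\eta\eps\mu}{64}.
\]
Substituting the last two bounds into \eqref{eq:potential} and using $\mu\geq1$ proves the lemma.
\end{proof}

We can now prove the main result.

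\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be any convex body and $0<\eps\leq1/2$. Each of the following can be done with probability at least $0.9$.
\begin{enumerate}
\item For every integer $J\geq1$, Problem~\ref{prob:C} can be solved with
\[
\tO\Big(\big(n/\eps^2\big)^{1+1/J}\,(C/\eps)^{J-1}\Big)
\]
comparisons, where the hidden factor does not depend on $J$. If $\eps\geq1/n$, then $n\eps^{-2}\exp\big(C\sqrt{\log n\,\log(1/\eps)}\big)$ comparisons suffice.
\item Problem~\ref{prob:V} can be solved with $\tO(n/\eps^2)$ function values.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main}. Let $\mathcal T$ be the index of the first iteration that is not regular, and put $\mathcal T=T$ if there is none. By Lemma~\ref{lem:drift},
\[
\Phi(p_{\min\{t,\mathcal T\}})+\frac{\eta\eps}{64}\min\{t,\mathcal T\}
\]
is a nonnegative supermartingale that starts at $\Phi_0$. By the maximal inequality, it stays below $100\Phi_0$ with probability at least $0.99$. On this event $\mathcal T<T$ and $\Phi(p_{\mathcal T})<100\Phi_0$. The conclusion of Lemma~\ref{lem:CDE} fails in some iteration with probability at most $3T/R\leq0.01$. Hence, with probability at least $0.98$, iteration $\mathcal T$ is not regular because $b_{\mathcal T}$ is a solution. The output is then a solution as well.

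The expected number of queries in one iteration is at most
\[
C\log^2R\sum_{j=1}^JA^{1-j}A^j=CJA\log^2R .
\]
We stop the algorithm if it makes more than $20T$ times this number of queries. By Markov's inequality this lowers the success probability by at most $0.05$.

It remains to substitute the parameters. We have $\log R\leq CJ\log(n/\eps)$ and $T=\tO(J^2\overline\mu\,n/\eps^2)$. In Problem~\ref{prob:V}, $A=2$, $\overline\mu=1$ and $J\leq C\log(n/\eps)$, which proves (2). In Problem~\ref{prob:C}, $A\leq2H^{1/J}$ and $\overline\mu=(64/\eps)^{J-1}$. Absorbing the powers of $J$ into $C^{J-1}$ gives the first bound in (1). The second follows by taking $J=\lceil\sqrt{\log n/\log(1/\eps)}\,\rceil$.
\end{proof}

We return to the setting of \cite{Source}. For a norm $\|\cdot\|$ and a minimizer $x_*$, let
\[
\omega(\eps)=\sup\{f(x)-f(x_*):\ \|x-x_*\|\leq\eps\}.
\]
The accuracy measure used in \cite{Source} serves to guarantee that $f(\widehat x)-f(x_*)\leq\omega(\eps)$.

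\begin{corollary}
Let $\|\cdot\|$ be any norm on $\R^n$. Let $f:\R^n\to\R$ be quasi-convex without plateaus, and let a point $x_1$ with $\|x_1-x_*\|\leq D$ be given. If $2D/n\leq\eps\leq D$, then
\[
\frac{nD^2}{\eps^2}\exp\Big(C\sqrt{\log n\,\log(2D/\eps)}\Big)
\]
comparisons suffice to find, with probability at least $0.9$, a point $\widehat x$ with $f(\widehat x)-f(x_*)\leq\omega(\eps)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $K=\{x:\|x-x_1\|\leq D\}$ with accuracy $\eps/(2D)$. Every point of $K_{\eps/(2D)}$ is within distance $\eps$ of $x_*$.
\end{proof}

\begin{remark}[Optimality]
For $\eps\geq n^{-1/2}$, part (2) of Theorem~\ref{thm:main} matches the lower bound of \cite{ZZQL} for the Euclidean ball, up to logarithmic factors.

For fixed $\eps<1/2$, the exponent of $n$ in part (1) is optimal for \emph{every} body, by the usual counting argument. Take $x_*$ uniform in $K$ and $f(x)=\|x-x_*\|_{K-x_*}$. The solutions are exactly the points of $K_\eps$, and a fixed point belongs to $K_\eps$ with probability at most $(\eps/(1-\eps))^n$. For each value of its random seed, an algorithm that makes $q$ comparisons has at most $2^q$ outputs. So success with probability $1/2$ requires $q\geq n\log_2\frac{1-\eps}{\eps}-1$.
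\end{remark}

\begin{thebibliography}{99}

\bibitem{AKO} A.~Andoni, R.~Krauthgamer, K.~Onak, \emph{Streaming algorithms via precision sampling}, FOCS, 2011.

\bibitem{BK} P.~Bizeul, B.~Klartag, \emph{Distances between non-symmetric convex bodies: optimal bounds up to polylog factors}, arXiv preprint, 2025.

\bibitem{BGP} G.~Braun, C.~Guzm\'an, S.~Pokutta, \emph{Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory}, IEEE Trans. Inform. Theory 63 (2017).

\bibitem{BE} S.~Bubeck, R.~Eldan, \emph{The entropic barrier: a simple and optimal universal self-concordant barrier}, COLT, 2015.

\bibitem{Cai} H.~Cai, D.~McKenzie, W.~Yin, Z.~Zhang, \emph{A one-bit, comparison-based gradient estimator}, Appl. Comput. Harmon. Anal. 60 (2022).

\bibitem{CT} E.~Cand\`es, T.~Tao, \emph{The Dantzig selector: statistical estimation when $p$ is much larger than $n$}, Ann. Statist. 35 (2007).

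\bibitem{Duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Trans. Inform. Theory 61 (2015).

\bibitem{EL} R.~Eldan, J.~Lehec, \emph{Bounding the norm of a log-concave vector via thin-shell estimates}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{Source} A.~V.~Gasnikov, M.~S.~Alkousa, A.~V.~Lobanov, Y.~V.~Dorn, F.~S.~Stonyakin, I.~A.~Kuruzov, S.~R.~Singh, \emph{On quasi-convex smooth optimization problems by a comparison oracle}, arXiv preprint, 2024.

\bibitem{GK} E.~Gluskin, S.~Kwapie\'n, \emph{Tail and moment estimates for sums of independent random variables with logarithmically concave tails}, Studia Math. 114 (1995).

\bibitem{Kerger} P.~Kerger, \emph{Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values}, arXiv:2607.13335, 2026.

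\bibitem{Klartag} B.~Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inveniendi Analytica (2023).

\bibitem{KL} B.~Klartag, J.~Lehec, \emph{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. 35 (2025).

\bibitem{LSV} Y.~T.~Lee, A.~Sidford, S.~Vempala, \emph{Efficient convex optimization with membership oracles}, COLT, 2018.

\bibitem{MMP} S.~Mendelson, E.~Milman, G.~Paouris, \emph{Generalized dual Sudakov minoration via dimension-reduction: a program}, Studia Math. 244 (2019).

\bibitem{NY} A.~Nemirovski, D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nesterov} Yu.~Nesterov, \emph{Minimization methods for nonsmooth convex and quasiconvex functions}, Matekon 29 (1984).

\bibitem{Protasov} V.~Yu.~Protasov, \emph{Algorithms for approximate calculation of the minimum of a convex function from its values}, Math. Notes 59 (1996).

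\bibitem{RG} C.-H.~Rhee, P.~Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res. 63 (2015).

\bibitem{RM} P.~Richt\'arik, A.~Mahran, \emph{Near-optimal smooth convex optimization with a comparison oracle}, arXiv:2611.29533, 2026.

\bibitem{SX} K.~Scheinberg, Z.~Xiong, \emph{Function-free optimization via comparison oracles}, arXiv:2604.26867, 2026.

\bibitem{Shamir} O.~Shamir, \emph{An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res. 18 (2017).

\bibitem{ZhangLi} C.~Zhang, T.~Li, \emph{Comparisons are all you need for optimizing smooth functions}, arXiv:2405.11454v1, 2024.

\bibitem{ZZQL} H.~Zhang, C.~Zhang, Z.~Qi, Z.~Lin, \emph{Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization}, arXiv:2607.16558, 2026.

\end{thebibliography}

\end{document}
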